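# The Limit of the Iterated Transformation Kernel Estimator: A Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

Biswas and Sen estimate spectral risk measures from a distribution function estimator which transforms the data by a kernel estimator and then smooths again. One such transformation lowers the bias from order $b^2$ to order $b^4$, where $b$ is the bandwidth. We ask what is obtained when the transformation is repeated indefinitely. For the Gaussian kernel we prove that the iterates converge for every sample, and that the limit is a step function in which the observations have merged into clusters. For small $b$ and all sufficiently large samples the number of steps has exact order $b^{-4/3}$, whatever the joint density of the observations. The upper bound already holds when $nb^6$ is large. For fixed $b$, the limit has a large sample error of exact order $b^{4/3}$ for value at risk, and of order $b^{8/3}$ for smooth averages of quantiles.

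## 1. Introduction

A spectral risk measure (SRM) summarises a loss distribution by averaging its quantiles, with more weight on the larger losses (Acerbi [2002]). Value at risk (VaR) is a single quantile. Both are usually estimated by first estimating the distribution function (df) of the loss.

**Definition 1** Let $F$ be the df of the loss and $Q(p)=\inf\{x:F(x)\ge p\}$. For a weight function $J\ge0$ put
$$M_J=\int_0^1J(p)Q(p)\,dp .$$
This is an SRM when $J$ is nondecreasing and integrates to one.

Biswas and Sen [2019] replace $F$ by the estimator of Swanepoel and Van Graan [2005]. That estimator uses a kernel df estimator to make the data nearly uniform, and then applies the kernel df estimator to the transformed data. Smoothing does not bias a uniform law away from its endpoints, so the bias falls from order $b^2$ to order $b^4$.

The output is again an increasing transformation, and the step can be repeated. For densities, Ruppert and Cline [1994] showed that a fixed number of repetitions reduces the order of the bias further. The limit of the repetitions does not seem to have been studied. One might expect the empirical df $\hat F_n$. It makes the data as uniform as possible, and it is the $L^2$ limit of the linear scheme which repeatedly adds Gaussian-smoothed residuals. We show that the limit is much coarser: it has about $b^{-4/3}$ steps, however large the sample.

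The closest earlier results come from two other fields. Fellner and Raoul [2010] and Raoul [2012] studied nonlocal interaction equations, of which our recursion is a particle version. Their stable steady states are generically finite sums of point masses when the potential is regular. Fellner and Raoul also proved weak convergence of such states to a density as the regularisation vanishes. We know of no result giving the order of the number of masses.

The exponent $4/3$ is known for the number of atoms of the optimal input of a Gaussian channel with amplitude bound $A$. Mattingly et al. [2018] observed it and Abbott and Machta [2019] derived it heuristically. Dytso et al. [2020] proved an upper bound of order $A^2$ by counting zeros, and Wang et al. [2025] proved a lower bound of order $A\sqrt{\log A}$. The precise asymptotics were recently obtained by Fan et al. [2026], using Gaussian quadrature and a local Fourier identity, and by heat flow methods in arXiv:2612.10235 and Li [2026].

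These channel results concern the unique solution of a convex problem, and use its optimality condition at every atom. Our recursion descends a nonconvex energy, its limit is not known to be a global minimum, and its masses must be multiples of $1/n$. We have only stationarity and an approximate stability inequality. We prove the four-thirds law for every configuration with these two properties.

Section 2 defines the iterated estimator and section 3 states its convergence. Section 4 counts the steps of the limit. Section 5 gives the consequences for estimation and section 6 concludes. The Appendix contains all proofs.

## 2. Iterated Estimator

Let $X_1,\dots,X_n$, $n\ge2$, be the observed losses, with order statistics $X_{n1}\le\dots\le X_{nn}$. Put $F^{[0]}(x)=x$ and
$$F^{[\ell+1]}(x)=\frac1n\sum_{i=1}^nK\left(\frac{F^{[\ell]}(x)-F^{[\ell]}(X_i)}{b}\right),\qquad \ell\ge0. \tag{1}$$
Then $F^{[1]}$ is the usual kernel df estimator and $F^{[2]}$ is the estimator used by Biswas and Sen [2019]. We make the following assumptions.

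*Assumption 1:* $K$ is the standard normal df, $k=K'$, and $b\in(0,1]$ is nonrandom.

*Assumption 2:* The vector $(X_1,\dots,X_n)$ has a density on $\mathbb R^n$.

Assumption 2 allows dependence and requires no moments. Unless stated otherwise, $c$ and $C$ denote positive absolute constants which may change from line to line.

*Remark* 1 For $\ell\ge2$ the function $F^{[\ell]}$ is bounded away from $0$ and $1$, so its quantile function is infinite near the endpoints. In section 5 we therefore use weights $J$ which vanish near $0$ and $1$, such as a smooth risk aversion function multiplied by a cutoff.

## 3. Convergence

Our first result needs no probability model.

**THEOREM 3.1** *Let Assumption 1 hold. For every sample and every $x\in\mathbb R$ the limit*
$$F^{[\infty]}(x)=\lim_{\ell\to\infty}F^{[\ell]}(x)$$
*exists. The function $F^{[\infty]}$ is nondecreasing and takes at most $Cb^{-2}$ values.*

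**Proof:** Given in Appendix C.

Every iterate is strictly increasing, but the limit must tie most of the observations when $nb^2$ is large.

## 4. Number of Steps

Since risk measures emphasise the right tail, we count the steps in each tail region. Let $N(p)$ be the number of distinct values of $F^{[\infty]}$ in $[1-p,1]$, and put
$$\Lambda(p)=\min\left\{(p/b)^{1/3},\ \sqrt{\log n}\right\}.$$

**THEOREM 4.1** *There is an absolute constant $C_*$ with the following property. If Assumptions 1 and 2 hold and $nb^6\ge C_*$, then w.p.1, for all $p\in[C_*b,1]$,*
$$c\,\frac pb\,\Lambda(p)\le N(p)\le C\left(\frac pb\right)^{4/3}. \tag{2}$$

**Proof:** Given in Appendix C.

The two bounds have the same order whenever $p\le b(\log n)^{3/2}$. Taking $p=1$ gives the four-thirds law.

**COROLLARY 4.2** *Let Assumptions 1 and 2 hold, let $b$ be below an absolute constant, and let $n\ge\exp(b^{-2/3})$. Then w.p.1 the number of values of $F^{[\infty]}$ lies between $cb^{-4/3}$ and $Cb^{-4/3}$.*

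*Remark* 2 Swanepoel and Van Graan [2005] recommend a bandwidth of order $n^{-1/7}$, for which $nb^6\to\infty$. The number of steps then lies between constant multiples of $n^{1/7}\sqrt{\log n}$ and $n^{4/21}$.

*Remark* 3 The following picture guides the proofs. Measure length in units of $b$, and suppose that the clusters near $t$ have spacing $2\pi/\xi(t)$. Their kernel density is one plus a ripple of height about $e^{-\xi^2/2}$, whose phase is displaced by $-\xi^2\xi'/2$. A cluster on a crest of the ripple splits, so stability needs a displacement of order one. Then $\xi^3$ is comparable to the distance from the endpoint, and integration gives the exponent $4/3$.

## 5. Consistency and Bias

### 5.1. *Distribution Function*

Put
$$\Delta(p)=\sup\{|F^{[\infty]}(x)-\hat F_n(x)|:\ p\le\hat F_n(x)\le1-p\}.$$

**THEOREM 5.1** *Under the conditions of Theorem 4.1, w.p.1, for all $p\in[C_*b,1/3]$,*
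$$c\,b^{4/3}p^{-1/3}\le\Delta(p)\le Cb/\Lambda(p).$$

**Proof:** Given in Appendix C.

**COROLLARY 5.2** *Let the $X_i$ be i.i.d. with a density and df $F$. Let Assumption 1 hold with $b\to0$ and $nb^6\to\infty$. Then w.p.1*
$$\sup_x|F^{[\infty]}(x)-F(x)|\to0,\qquad \sqrt n\sup_{1/4\le F(x)\le3/4}|F^{[\infty]}(x)-F(x)|\to\infty .$$

**Proof:** Given in Appendix C.

### 5.2. *Risk Measures*

Let $Q^{[\infty]}(p)=\inf\{x:F^{[\infty]}(x)\ge p\}$ be the VaR estimator and $M_J^{[\infty]}=\int JQ^{[\infty]}\,dp$. To isolate the effect of smoothing we fix $b$ and let $n\to\infty$.

**THEOREM 5.3** *Let $\{X_i\}$ be stationary and ergodic, and let Assumptions 1 and 2 hold for every $n$. Suppose that $Q\in C^3(0,1)$ and $Q'>0$. Let $J\ge0$ be a nonzero $C^2$ function with compact support in $(0,1)$. There are $b_0,c_1,c_2>0$, depending only on $F$ and $J$, such that for every fixed $b\le b_0$ the following hold w.p.1 for all large $n$.*

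*(i)* $\ c_1b^{4/3}\le\int J\,|Q^{[\infty]}-Q|\,dp\le c_2b^{4/3}$.

*(ii) If $Q''>0$ on the support of $J$, then* $\ c_1b^{8/3}\le M_J^{[\infty]}-M_J\le c_2b^{8/3}$.

**Proof:** Given in Appendix C.

The condition $Q''>0$ says that the density has negative slope. It holds for the generalized Pareto law with positive shape parameter, and above the median for the normal and Student laws. Part (i) shows that for VaR, unlimited repetition is worse than the untransformed kernel estimator, whose bias has order $b^2$.

## 6. Conclusion

Repeating the bias-reducing transformation with a Gaussian kernel always leads to a limit. For shrinking bandwidths with $nb^6\to\infty$ the limit is consistent but not $\sqrt n$-consistent. In sufficiently large samples it resolves a tail of probability $p$ into about $(p/b)^{4/3}$ levels, regardless of the law of the data.

We do not know the exact order of $N(1)$ when $\log n$ is much smaller than $b^{-2/3}$, where the two sides of (2) differ. We have no rate of convergence in $\ell$, so the results do not count against a small number of transformations. Other kernels and data-driven bandwidths are not covered.

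## Appendix A: Some Definitions and Known Results

**Definition 2** For a positive measure $\mu$ on $\mathbb R$ of mass $A\ge1$ put
$$\sigma(t)=\mu((-\infty,t])-t,\qquad v(t)=(k*\sigma)(t)=\int K(t-s)\,\mu(ds)-t,\qquad u=v'=k*\mu-1 .$$
We call $\mu$ *stationary* if $v=0$ on its support. For $0\le\eta\le1$ we call it *$\eta$-stable* if, in addition, $u\le\eta$ on its support and every support point with $u>0$ has mass at most $\eta$.

**Definition 3** For a finite set $Z\subset\mathbb R$, let $\mathcal G(Z)$ be the real span of the functions $k(\cdot-z)$, $z\in Z$. Its elements are the functions $k(t)\sum_{z\in Z}a_ze^{zt}$.

We use four known results.

**(R1)** (Absil et al. [2005], Theorem 3.2.) Let $H$ be real analytic on $\mathbb R^n$. Suppose that a bounded sequence satisfies $H(x^\ell)-H(x^{\ell+1})\ge c\,|\nabla H(x^\ell)|\,|x^{\ell+1}-x^\ell|$, and that $H(x^{\ell+1})=H(x^\ell)$ implies $x^{\ell+1}=x^\ell$. Then the sequence converges.

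**(R2)** (Lee et al. [2017], Theorem 2.) Let $T$ be a $C^1$ map of a manifold into itself with $\det DT\ne0$ everywhere. The initial points whose orbits converge to a fixed point at which $DT$ has an eigenvalue of modulus greater than one form a null set.

**(R3)** (Descartes' rule; see Karlin and Studden [1966].) A nonzero element of $\mathcal G(Z)$ has at most $|Z|-1$ real zeros, counted with multiplicity. If it has that many, its coefficients are nonzero and alternate in sign. Consequently any zeros of total multiplicity at most $|Z|-1$ can be prescribed exactly, with no others: solve the linear conditions using a subset of $Z$ of the right size.

**(R4)** (Esseen's inequality; Feller [1971], XVI.3.) If a df $G$ has characteristic function $\hat G$, then for every $U>0$
$$\sup|G-K|\le C\int_{-U}^U\frac{|\hat G(y)-e^{-y^2/2}|}{|y|}\,dy+\frac CU .$$

## Appendix B: Stable Measures

The results of this section are deterministic. They are proved in Appendix C.

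**LEMMA B.1** *(i) If $\mu$ is stationary, then $v$ has at most $CA^2$ real zeros, all in $(0,A)$. In particular $\mu$ has finite support.*

*(ii) If $\mu$ is $\eta$-stable, then $\mu(I)\le C$ for every interval $I$ of length one. Moreover, for an absolute constant $C_0$, every interval of length $C_0$ in $[0,A]$ contains an atom.*

**THEOREM B.2** *There is an absolute constant $Y_0$ such that the following holds. If $\mu$ is $\eta$-stable, $Y\ge Y_0$ and $\eta\le e^{-Y^2}$, then*
$$|\sigma(t)|\le C/Y,\qquad|v(t)|\le Ce^{-Y^2/8}\qquad\text{for }2Y^3\le t\le A-2Y^3 .$$

**THEOREM B.3** *There are absolute constants $c_0,d_0>0$ such that the following holds. If $\mu$ is $\eta$-stable, $\eta A^5\le c_0$ and $d_0\le d\le A$, then $v$ has at most $Cd^{4/3}$ distinct zeros in $[A-d,A]$.*

*Remark* 4 Stationary measures are the steady states of the interaction equation with quadratic confinement and Gaussian-smoothed Newtonian repulsion. Since $\sigma$ has slope $-1$ between atoms, the two theorems show that every $0$-stable steady state of large mass $A$ has between $cA^{4/3}$ and $CA^{4/3}$ atoms.

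## Appendix C: Proofs

**Proof of Lemma B.1.** (i) Since $0<v(t)+t<A$, the real zeros of $v$, and hence the support, lie in $(0,A)$. The function $v$ is entire, $v(-A)\ge1$, and $|v(z)|\le e^{CA^2}$ for $|z+A|\le4A$. Jensen's formula bounds the number of zeros in $|z+A|\le2A$ by $CA^2$.

(ii) If $I$ contains an atom $a$, then $k(1)\mu(I)\le1+u(a)\le2$. Summing Gaussian tails over unit intervals now gives $|v(0)|,|v(A)|\le C$. It also gives $\int_s^tk*\mu\le C$ for every component $(s,t)$ of $(0,A)\setminus\operatorname{supp}\mu$. Hence
$$t-s=\int_s^tk*\mu-v(t)+v(s)\le C. \qquad∎$$

**Proof of Theorem B.2.** We use a weighted energy estimate in the manner of Agmon. Move the origin to the point $t$, so that $v(z)$ stands for $v(t+z)$, and likewise for $u$, $\sigma$ and $\mu$. Write $z=x+iy$ and $dS=e^{-2y^2}dx\,dy$. Since $|k(z)|=k(x)e^{y^2/2}$, Lemma B.1 gives
$$|u(z)|\le Ce^{y^2/2},\qquad|v(z)|\le C(1+|z|)e^{y^2/2}. \tag{C1}$$

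*Step 1: an identity.* Put $\chi(z)=\exp(-z^2/(2Y^4))$ and $g=(\chi v)'=\chi u+\chi'v$. For real $s$, a shift of contour gives
$$\int g(x+iy)\,k(x-iy-s)\,dx=e^{2y^2}\int g(x)k(x-s)e^{2iy(x-s)}\,dx .$$
By Fourier inversion, $\iint g(z)k(\bar z-s)\,dS=\sqrt{\pi/2}\,g(s)$, which is a form of Bargmann's reproducing formula. Integrate it against $\mu(ds)-ds$. Fubini's theorem applies by (C1) and Lemma B.1. Since $\int g(s)\,ds=0$, and $v=0$ and $u\le\eta$ on the support,
$$\iint g\,\bar u\,dS=\sqrt{\pi/2}\int\chi u\,d\mu\le C\eta Y^2. \tag{C2}$$

*Step 2: the energy is small.* Let $\mathcal R=\{|x|\le Y^3,\ |y|\le Y\}$ and
$$E=\iint_{\mathbb C}\chi(x)|u|^2\,dS,\qquad V=\iint_{\mathcal R}\chi(x)|v|^2\,dS .$$
We have $\chi(z)=\chi(x)\exp\{y^2/(2Y^4)-ixy/Y^4\}$. Hence on $\mathcal R$
$$\operatorname{Re}\chi(z)\ge\tfrac12\chi(x),\qquad|\chi'(z)|\le C\chi(x)/Y .$$
By (C1), both $|gu|e^{-2y^2}$ and $\chi(x)|u|^2e^{-2y^2}$ are at most $C(1+|z|)^2\chi(x)e^{-y^2/2}$. The integral of this bound outside $\mathcal R$ is at most $Ce^{-Y^2/4}$. Taking real parts in (C2) therefore gives
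$$\tfrac12E\le CY^{-1}\sqrt{EV}+Ce^{-Y^2/4}. \tag{C3}$$

We claim that $V\le CE$. First,
$$|v(x+iy)|^2\le2|v(x)|^2+2|y|\left|\int_0^y|u(x+is)|^2ds\right| .$$
Since $\int_{|s|}^\infty ye^{-2y^2}dy=e^{-2s^2}/4$, the second term contributes at most $E/2$ to $V$. For $|x|\le Y^3$ the function $v$ has a zero within $C_0$ of $x$. The mean value inequality for $|u|^2$ on unit discs then gives
$$|v(x)|^2\le C\int_{|s-x|\le C_0}|u(s)|^2ds\le C\iint_{|z-x|\le C_0+1}|u|^2\,dS. \tag{C4}$$
On this last disc $\chi(x)\le C\chi(\operatorname{Re}z)$. Integrating over $x$ proves the claim.

For $Y_0$ large, (C3) now gives $E\le Ce^{-Y^2/4}$. By (C4), $|v(0)|\le Ce^{-Y^2/8}$.

*Step 3: the bound on $\sigma$.* The mean value inequality gives $|u(iy)|^2\le Ce^{2(|y|+1)^2}E$, and also $|u|^2\le CE$ on $|z|\le2$. Using Cauchy's estimate when $|y|\le1$, we obtain
$$|u(0)|\le Ce^{-Y^2/16},\qquad|u(iy)-u(0)|\le C|y|e^{-Y^2/16}\quad\text{for }|y|\le Y/5 .$$
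The measure $k(s)\mu(ds)$ has Fourier transform $e^{-y^2/2}(1+u(iy))$. Divide it by its mass $1+u(0)$ and apply (R4) with $U=Y/5$. It follows that
$$D(s)=\int_{(-\infty,s]}k\,d\mu-K(s)\quad\text{satisfies}\quad\sup|D|\le C/Y .$$
Let $\kappa(s)=(1_{\{s\le0\}}-K(-s))/k(s)$. This signed Mills ratio is odd away from $0$, has bounded variation and vanishes at infinity. Hence
$$\sigma(0)-v(0)=\int\kappa k\,d\mu=\int\kappa\,dD,$$
and integration by parts bounds the last integral by $C/Y$ in absolute value. ∎

**Some Lemmas used in the proof of Theorem B.3**

The first lemma is a Nikolskii inequality. The argument by shift invariance follows Borwein and Erdélyi [2006].

**LEMMA C.1** *If $g\in\mathcal G(Z)$, then $\|g\|_\infty\le3|Z|\,\|g\|_1$.*

**Proof.** Let $M=|Z|$ and let $f_1,\dots,f_M$ be an orthonormal basis in $L^2[0,1]$ of the span of the $e^{zt}$, $z\in Z$. Some $s\in[0,1]$ has $\sum f_j(s)^2\le M$. With $f=g/k$, the function $f(\cdot-s)$ lies in this span, so $f(0)^2\le M\int_{-1}^1f^2$. Thus
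$$g(0)^2\le eM\|g\|_2^2\le3M\|g\|_\infty\|g\|_1 .$$
The same bound applies to every translate of $g$. ∎

**LEMMA C.2** *Let $Z=\{z_1<\dots<z_M\}$ and $\tilde Z=\{\zeta_1<\dots<\zeta_M\}$ satisfy $z_j\ge\zeta_j+\delta$ for all $j$. Let nonzero $h\in\mathcal G(Z)$ and $\tilde h\in\mathcal G(\tilde Z)$ have the same $M-1$ zeros, with multiplicity, and be positive near $+\infty$. Then $e^{-\delta t}h(t)/\tilde h(t)$, extended by continuity, is positive and nondecreasing.*

**Proof.** Multiplication by $e^{-\delta t}$ maps $\mathcal G(Z)$ onto $\mathcal G(Z-\delta)$, so we may take $\delta=0$. Replace the $\zeta_j$ by the $z_j$ one at a time, starting with the largest, and use (R3) to form the intermediate functions. It is then enough to treat sets which differ only in $\zeta_j<z_j$.

The ratio $q=h/\tilde h$ is smooth and positive. For any constant $a$, the nonzero function $h-a\tilde h\in\mathcal G(Z\cup\tilde Z)$ has at most $M$ zeros. So $q-a$ has at most one zero, and $q$ is strictly monotone.

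For $a=q(0)$ there are exactly $M$ zeros, so the coefficients of $h-a\tilde h$ alternate. The coefficient belonging to $z_j$ is the same as in $h$, and has sign $(-1)^{M-j}$. There are $M-j$ larger exponents, so the leading coefficient is positive. Hence $q>q(0)$ near $+\infty$, and $q$ increases. ∎

The next lemma constructs the measure with which $\mu$ will be compared. It is a quadrature rule whose nodes lie several places to the right of the centres $\zeta_j$ with the corresponding rank.

**LEMMA C.3** *Let $\lambda$ exceed an absolute constant and put $L=\lambda^3/30$. There are an integer $1\le m\le C\lambda^4$, points $\zeta_{1-m}<\dots<\zeta_m$ with $2L-1\le\zeta_m\le2L$, and a finitely supported positive measure $\gamma$ with the following properties.*

*(i) $\int g\,d\gamma=\int g\,dt$ for every $g\in\mathcal G(\{\zeta_{1-m},\dots,\zeta_m\})$.*

*(ii) If $\zeta_j\ge L$, then $\gamma$ has at most $(m+j)/2-3$ atoms in $(-\infty,\zeta_j+1/\lambda]$.*

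**Proof.** *Step 1: a lattice with slowly varying spacing.* Such lattices underlie the heuristic of Abbott and Machta [2019]. Put
$$\Theta(t)=\lambda\{2t+L\sin(t/L)\},\qquad\xi=\Theta'\in[\lambda,3\lambda],$$
$$\psi(t)=-\tfrac12\xi(t)^2\xi'(t)=15\sin(t/L)\{2+\cos(t/L)\}^2 .$$
Note that $\psi\ge30$ on $[L,2L]$. Let $\nu$ put mass $2\pi/\xi(s)$ at each $s$ with $\Theta(s)\in2\pi\mathbb Z$. This measure is symmetric about $0$. We claim that, uniformly in $t$,
$$k*\nu(t)-1=2e^{-\xi(t)^2/2}\{\cos(\Theta(t)+\psi(t))+O(1/\lambda)\}. \tag{C5}$$

Poisson summation in the variable $\Theta(s)$ gives
$$k*\nu(t)=1+2\operatorname{Re}\sum_{l\ge1}I_l,\qquad I_l=\int k(w)e^{il\Theta(t+w)}dw .$$
Fix $t$ and write $\xi=\xi(t)$. For real $x$ and $0\le y\le6\lambda$, direct calculation gives
$$\operatorname{Im}\Theta(t+x+iy)=y\,\xi(t+x)+O(\lambda^{-2})=y\xi+O((1+|x|)/\lambda). \tag{C6}$$

For $l\ge2$ move the contour to $\operatorname{Im}w=2\xi$. On this line (C6) is at least $\lambda^2$, and also at least $2\xi^2-C(1+|x|)/\lambda$. Therefore $|I_l|\le Ce^{-2\xi^2-(l-2)\lambda^2}$.

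For $l=1$ move the contour to $\operatorname{Im}w=\xi$. With $R(w)=\Theta(t+w)-\Theta(t)-\xi w$ this gives
$$I_1=e^{-\xi^2/2+i\Theta(t)}\int k(x)e^{iR(x+i\xi)}dx .$$
In the strip used, $\Theta''=O(\lambda^{-2})$ and $\Theta'''=O(\lambda^{-5})$. Taylor's formula gives $R(x+i\xi)=\psi(t)+O((1+|x|)/\lambda)$ for $|x|\le\lambda$. By (C6), the range $|x|>\lambda$ contributes $O(1/\lambda)$ to the integral. This proves (C5).

*Step 2: the centres.* The function $\Omega=\Theta+\psi$ is odd and $\Omega'\ge\lambda/2$. By (C5), $k*\nu-1$ has sign $(-1)^j$ where $\Omega=j\pi$. So it has zeros $\zeta_j$ with
$$(j-1)\pi<\Omega(\zeta_j)<j\pi,$$
and we can choose $\zeta_{1-j}=-\zeta_j$. Let $m=\lfloor\Omega(2L)/\pi\rfloor$. Then $m\le C\lambda^4$ and $2L-1\le\zeta_m\le2L$. Property (i) holds with $\nu$ in place of $\gamma$.

*Step 3: a symmetric rule with at most $m$ atoms.* This is the Markov–Krein construction of Gaussian quadrature (Karlin and Studden [1966]), which we prove here for the whole line. Put $k_j=k(\cdot-\zeta_j)$ and $f=k(\cdot-3L)+k(\cdot+3L)$. For $y\in\mathbb R^{2m}$ let
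$$P(y)=\inf\left\{\int f\,d\gamma:\ \gamma\ge0,\ \int k_j\,d\gamma=y_j\text{ for all }j\right\}.$$
The function $P$ is nonnegative, convex and positively homogeneous. It is finite near $\mathbf 1=(1,\dots,1)$, as we see by adding small combinations of the $k_j$ to the Lebesgue density. A subgradient $a$ at $\mathbf 1$ therefore satisfies $a\cdot y\le P(y)$, with equality at $\mathbf 1$. Applying this to point masses gives $f-\sum a_jk_j\ge0$.

The infimum $P(\mathbf 1)$ is attained. Indeed, along a minimising sequence the measures $f\,d\gamma$ have a vaguely convergent subsequence, and each $k_j/f$ vanishes at infinity. Averaging with the reflection gives a symmetric minimiser $\gamma$, which satisfies (i).

This minimiser is carried by the zeros of $f-\sum a_jk_j$. By (R3) these have total multiplicity at most $2m+1$, and each multiplicity is even. So $\gamma$ has at most $m$ atoms.

*Step 4: counting.* Between two consecutive atoms of $\gamma$ there is an atom of $\nu$. Otherwise take $g$ in the span of the $k_j$ with simple zeros at these two atoms and double zeros at the other atoms of $\gamma$, negative only between the two. Then $0=\int g\,d\gamma=\int g\,d\nu>0$, which is impossible.

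For $\tau>0$, the measure $\nu$ has at most $\Theta(\tau)/\pi+1$ atoms in $[-\tau,\tau]$, so $\gamma$ has at most $\Theta(\tau)/\pi+2$ there. By symmetry, $\gamma$ has at most
$$\frac m2+\frac{\Theta(\tau)}{2\pi}+1$$
atoms in $(-\infty,\tau]$. If $\zeta_j\in[L,2L]$ and $\tau=\zeta_j+1/\lambda$, then $\Theta(\tau)\le\Omega(\zeta_j)-\psi(\zeta_j)+3\le j\pi-27$. This gives (ii). ∎

**Proof of Theorem B.3.** Call an atom of $\mu$ *regular* if $u\le0$ there, and let $r$ be the number of regular atoms. By Lemma B.1, $r\le CA^2$, and the other atoms have total mass
$$\omega\le CA^2\eta\le Cc_0A^{-3}. \tag{C7}$$

Between consecutive zeros of $v$, the function $u=v'$ takes both signs. So we can fix $\varepsilon>0$ so small that $u=\varepsilon$ has a solution in every such interval. This equation then has at least two solutions between consecutive regular atoms, after decreasing $\varepsilon$ if necessary, because $u\le0$ at both of them. For any finite set $Z$ of solutions,
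$$\int g\,d\mu=(1+\varepsilon)\int g\,dt,\qquad g\in\mathcal G(Z). \tag{C8}$$

*Step 1: it suffices to count regular atoms.* Suppose there were a set $Z$ of $2r+1$ solutions. Take a nonzero $g\ge0$ in $\mathcal G(Z)$ with double zeros at the regular atoms. By (C8) and Lemma C.1,
$$\|g\|_1\le\omega\|g\|_\infty\le3(2r+1)\,\omega\|g\|_1 .$$
This contradicts (C7) when $c_0$ is small. So there are at most $2r$ solutions.

It follows that each component of the complement of the regular atoms contains at most three zeros of $v$. Indeed, four zeros in a bounded component would give at least $2(r-2)+5$ solutions. Four zeros in a half-line would give at least $2(r-1)+4$, and if $r=0$ they would give at least three. It is therefore enough to bound the number of regular atoms in $[A-d,A]$.

*Step 2: sliding.* Apply Lemma C.3 with $L=2d$, so that $\lambda=(60d)^{1/3}$ and $m\le Cd^{4/3}$. Suppose that $[A-d,A]$ contains $m+1$ regular atoms. In each of the $m$ gaps between the largest $m+1$ regular atoms choose two solutions of $u=\varepsilon$. Label them $z_{1-m}<\dots<z_m$. Then $z_m-z_{1-m}\le d$, and at most $(m-j)/2+1$ regular atoms exceed $z_j$.

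Translate $\mu$ and the $z_j$ together until
$$\min_j(z_j-\zeta_j)=\delta:=1/\lambda .$$
This preserves (C8). Let the minimum be attained at $j$, and put $\tau=z_j=\zeta_j+\delta$. Then
$$\zeta_j\ge z_m-d-\delta\ge\zeta_m-d\ge L .$$
Consider the regular atoms of $\mu$ above $\tau$ together with the atoms of $\gamma$ below $\tau$. By Lemma C.3(ii) their number is at most
$$\frac{m-j}2+1+\frac{m+j}2-3=m-2 .$$
Enlarge this set to a set of $m-1$ points, all different from $\tau$.

*Step 3: comparison.* By (R3) there are $h\in\mathcal G(\{z_i\})$ and $\tilde h\in\mathcal G(\{\zeta_i\})$ with double zeros at these $m-1$ points, a simple zero at $\tau$, and no other zeros. Normalise them to be nonnegative to the right of $\tau$, with $h/\tilde h=1$ at $\tau$. Both are then nonpositive to the left of $\tau$.

Thus $\tilde h\ge0$ at every atom of $\gamma$, and $h\le0$ at every regular atom of $\mu$. By Lemma C.3(i) and (C8),
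$$\int\tilde h\,dt\ge0,\qquad\int h\,dt\le\omega\|h\|_\infty . \tag{C9}$$
By Lemma C.2, $h/\tilde h\ge e^{\delta(t-\tau)}$ for $t>\tau$, and the reverse inequality holds for $t<\tau$. On both sides this gives
$$h-\tilde h\ge|h|\,(1-e^{-\delta|t-\tau|}).$$

By Lemma C.1, $\|h\|_1\ge\|h\|_\infty/(6m)$. So the region $|t-\tau|\ge1/(24m)$ contributes at least $\|h\|_\infty/(12m)$ to $\|h\|_1$. On this region $1-e^{-\delta|t-\tau|}\ge\delta/(48m)$. Together with (C9) this yields
$$\omega\ge\frac1{576\,\lambda m^2}\ge cd^{-3}\ge cA^{-3}.$$
This contradicts (C7) when $c_0$ is small. So $[A-d,A]$ contains at most $m$ regular atoms, and hence at most $4m+3$ zeros of $v$. ∎

**Proof of Theorem 3.1.** Put $A=1/b$ and $x_i^\ell=AF^{[\ell]}(X_i)$. By (1), $x^{\ell+1}=T(x^\ell)$, where
$$T(x)_i=\frac An\sum_jK(x_i-x_j).$$
Let $W$ be a primitive of $K-\frac12$. It is even, convex and analytic. Then $T=\nabla\Psi$ for the convex function
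$$\Psi(x)=\frac A2\sum_ix_i+\frac An\sum_{i<j}W(x_i-x_j).$$
With $H(x)=|x|^2/2-\Psi(x)$ we have $x^{\ell+1}-x^\ell=-\nabla H(x^\ell)$. Convexity of $\Psi$ gives
$$H(x^\ell)-H(x^{\ell+1})\ge\tfrac12|x^{\ell+1}-x^\ell|^2 .$$
The iterates lie in $[0,A]^n$ for $\ell\ge1$. By (R1) they converge to a fixed point $x^*$ of $T$. Hence the measure
$$\mu=\frac An\sum_i\delta_{x_i^*} \tag{C10}$$
is stationary.

Now fix $x\in\mathbb R$ and let $y^\ell=AF^{[\ell]}(x)$. Then $y^{\ell+1}=S_\ell(y^\ell)$, where the increasing maps $S_\ell(y)=\frac An\sum_jK(y-x_j^\ell)$ converge uniformly to $y+v(y)$.

Suppose that $\liminf y^\ell<\limsup y^\ell$, and choose $a$ strictly between them with $v(a)\ne0$. For large $\ell$, the map $S_\ell$ preserves $[a,\infty)$ if $v(a)>0$, and preserves $(-\infty,a]$ if $v(a)<0$. Either case contradicts the choice of $a$. So $y^\ell$ converges, and its limit is a zero of $v$. Lemma B.1(i) completes the proof. ∎

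**Proof of Theorem 4.1.** We first show that (C10) is $\eta$-stable w.p.1, with $\eta=A/n$. The map $T$ is unchanged when a constant is added to all coordinates, and takes values in the hyperplane $\Sigma=\{\sum x_i=nA/2\}$. Its derivative is symmetric, with quadratic form
$$a\mapsto\frac An\sum_{i<j}k(x_i-x_j)(a_i-a_j)^2 .$$
This form is positive definite on the tangent space of $\Sigma$. By Assumption 2, the orthogonal projection of $x^0$ on $\Sigma$ has a density, and it has the same image under $T$ as $x^0$. So by (R2), w.p.1 all eigenvalues of $DT(x^*)$ are at most one.

The $i$th diagonal entry of $DT(x^*)$ is $1+u(x_i^*)-k(0)\eta$. It is at most one, so $u(x_i^*)\le\eta$. If $x_i^*=x_j^*$ with $i\ne j$, the difference of the $i$th and $j$th unit vectors is an eigenvector with eigenvalue $1+u(x_i^*)$, so $u(x_i^*)\le0$. Thus an atom with $u>0$ consists of one observation and has mass $\eta$. This proves stability.

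Put $d=p/b$ and take $C_*$ large. The values of $AF^{[\infty]}$ are zeros of $v$, and $\eta A^5=1/(nb^6)\le c_0$. Theorem B.3 gives the upper bound in (2).

For the lower bound put $Y=\Lambda(p)/2$. Then $Y\ge Y_0$, $2Y^3\le d/4$ and $\eta\le n^{-5/6}\le e^{-Y^2}$. Theorem B.2 gives
$$|\sigma|\le C_1/Y\quad\text{on }[d/4,\ A-d/4], \tag{C11}$$
with $C_1$ absolute. Since $\sigma$ has slope $-1$ between atoms, an atom-free subinterval of this range has length at most $2C_1/Y$. Hence $[A-d/2,A-d/4]$ contains at least $cdY$ atoms, and each is a value of $AF^{[\infty]}$. ∎

**Proof of Theorem 5.1.** The observations are distinct w.p.1. The point $a_i=AF^{[\infty]}(X_{ni})$ is the least $t$ with $t+\sigma(t)\ge Ai/n$. By (C11), $|a_i-Ai/n|\le2C_1/Y$ whenever $p/2\le i/n\le1-p/2$. If $\hat F_n(x)=i/n\in[p,1-p]$, then $a_i\le AF^{[\infty]}(x)\le a_{i+1}$. Since $A/n\le1/Y$, the upper bound follows.

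For the lower bound we may assume $\Delta(p)\le p$, because $p\ge b^{4/3}p^{-1/3}$. At least $np/2$ indices satisfy $1-2p\le i/n\le1-p$. The corresponding values $F^{[\infty]}(X_{ni})$ lie in $[1-3p,1]$, and each is shared by at most $2n\Delta(p)+1$ of these indices. Therefore
$$2n\Delta(p)+1\ge\frac{np}{2N(3p)}\ge c\,nb^{4/3}p^{-1/3}.$$
Since $nb^{4/3}\ge C_*$, the result follows for $C_*$ large. ∎

**Proof of Corollary 5.2.** By monotonicity, $\sup|F^{[\infty]}-\hat F_n|\le p+1/n+\Delta(p)$. For each fixed $p$, Theorem 5.1 gives $\Delta(p)\to0$. It also gives $\Delta(1/3)\ge n^{-2/9}$ for large $n$. Both claims now follow because $\sup|\hat F_n-F|=O(\sqrt{\log n/n})$ w.p.1. ∎

**Proof of Theorem 5.3.** In this proof constants may depend on $F$ and $J$. Choose $p_0>0$ with $\operatorname{supp}J\subset[2p_0,1-2p_0]$. Take $b$ small, and then $n$ so large that $\Lambda(p_0)=(p_0/b)^{1/3}$ and $nb^6\ge C_*$. Put $s(p)=b\,\sigma(p/b)$. By (C11),
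$$|s|\le Cb^{4/3}\quad\text{on }[p_0,1-p_0]. \tag{C12}$$

The function $s$ has slope $-1$ and, by Theorem 4.1, at most $Cb^{-4/3}$ jumps. On a piece of length $l$ without jumps, $\int|s|\ge l^2/4$. Fix an interval on which $J$ is bounded below by a positive constant. Two applications of the Cauchy–Schwarz inequality on this interval give
$$\int J|s|\,dp\ge cb^{4/3},\qquad\int Js^2\,dp\ge cb^{8/3}. \tag{C13}$$

Let $p\in\operatorname{supp}J$, with $p/b$ not an atom. Then $i=n(p+s(p))$ is the number of observations with $F^{[\infty]}(X_j)<p$, and all the others have $F^{[\infty]}(X_j)>p$. Hence $X_{ni}\le Q^{[\infty]}(p)\le X_{n,i+1}$. By the Glivenko–Cantelli theorem for ergodic sequences and Taylor's formula, w.p.1 and uniformly in such $p$,
$$Q^{[\infty]}(p)-Q(p)=Q'(p)s(p)+\tfrac12Q''(p)s(p)^2+O(b^4)+o(1),\qquad n\to\infty. \tag{C14}$$
Part (i) follows from (C12)–(C14).

For (ii), the quadratic term of (C14) contributes between $cb^{8/3}$ and $Cb^{8/3}$. It remains to bound the linear term. Let $w=JQ'$, extended by zero, and $k_b=b^{-1}k(\cdot/b)$. Since $k_b*s(p)=b\,v(p/b)$,
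$$\int ws\,dp=b\int w(p)\,v(p/b)\,dp+\int_{\mathbb R}(w-k_b*w)\,s\,dp .$$
The first term is $O(\exp(-cb^{-2/3}))$ by Theorem B.2. In the second, $|w-k_b*w|\le Cb^2$, so $[p_0,1-p_0]$ contributes $O(b^{10/3})$ by (C12). The rest of the line contributes $O(e^{-c/b^2})$, because $|s(p)|\le1+|p|$ and $k_b*w$ has Gaussian tails. Hence the linear term is $O(b^{10/3})$, which is negligible compared with $b^{8/3}$ for small $b$. This proves (ii). ∎
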